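# Plane Navier–Stokes flows driven by rotating cylinders: hardness of the implicit Euler step beyond the energy stability limit

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the nonlinear problem solved at each step of the implicit Euler scheme for the 2D Navier–Stokes system, including the steady problem. We prove that, for any fixed viscosity and time step, approximating a solution is PPAD-hard even without body force, for a fluid in a square box driven only by rigidly rotating cylinders. The cylinders are part of the input; their radii are exponentially small and are written in binary. In our examples the Reynolds–Orr energy ratio $\tau$ is at most $\tau_0$, for any prescribed $\tau_0>1$. Under the same bound, and with no complexity assumption, we obtain arbitrarily many solutions, singular solutions, and nonzero local minima of the $H^{-1}$ least-squares functional. For a divergence-free finite element discretization, with walls at rest and a body force, we deduce an exact threshold: the problem is solvable in polynomial time if a discrete solution has $\tau\le1$, and PPAD-complete if $1$ is replaced by any larger number. The main tool is a homogenization result in which rotating cylinders create a Brinkman term of arbitrary sign.

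**Mathematics Subject Classification** 35Q30 · 35B27 · 65N30 · 68Q17

## 1 Introduction–motivation

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and $\nu>0$. One step of the implicit Euler scheme, of length $\delta t$ and starting from a velocity $g$, consists in solving

$$\alpha y-\nu\Delta y+(y\cdot\nabla)y+\nabla p=f+\alpha g,\quad \nabla\cdot y=0\ \text{ in }\Omega,\qquad y=y_\partial\ \text{ on }\partial\Omega,\tag{1}$$

with $\alpha=1/\delta t$. The value $\alpha=0$ gives the steady problem. We call *admissible* the divergence-free fields in $H^1(\Omega)^2$ with trace $y_\partial$. Let $V$ be the space of divergence-free fields in $H_0^1(\Omega)^2$, with $\|w\|_V^2=\alpha\|w\|_2^2+\nu\|\nabla w\|_2^2$, and let $b(u,v,w)=\int (u\cdot\nabla)v\cdot w$. For admissible $y$ and $w\in V$, set

$$\langle\mathcal F(y),w\rangle=\int_\Omega(\alpha y\cdot w+\nu\nabla y:\nabla w)+b(y,y,w)-\langle f+\alpha g,w\rangle,\qquad E(y)=\tfrac12\|\mathcal F(y)\|_{V'}^2 .$$

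An *$\varepsilon$-solution* is an admissible field with $\|\mathcal F(y)\|_{V'}\le\varepsilon$.

Bristeau et al. [5] proposed to solve (1) by minimizing $E$. For $y_\partial=0$, Lemoine and Münch [17] proved that a damped Newton iteration for $E$ converges as long as an explicit upper bound for the Reynolds–Orr ratio

$$\tau(y)=\sup_{w\in V\setminus\{0\}}\frac{-b(w,y,w)}{\|w\|_V^2}$$

stays uniformly below one. The role of $\tau$, classical in stability theory [21], comes from

$$\langle\mathcal F(y+w)-\mathcal F(y),w\rangle=\langle D\mathcal F(y)w,w\rangle=\|w\|_V^2+b(w,y,w)\ge(1-\tau(y))\|w\|_V^2 .\tag{2}$$

Thus, in the set $\{\tau<1\}$, the operator $D\mathcal F$ is invertible, every critical point of $E$ is a solution, and such a solution is the only one. A weaker condition for invertibility is asked for in [17, Section 2.3]. The underlying practical question is how far beyond the energy condition (1) can be solved efficiently, by least squares or by any other method.

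Our first objective is to show that (1) is intractable in a very simple setting: $f=g=0$, and the fluid is driven by rotating circular cylinders in a square box at rest. We prove that approximating any one solution is PPAD-hard, the data being written in binary (Theorem 3). PPAD [20] is the class of search problems for which finding an approximate Brouwer fixed point is complete; it is believed not to be solvable in polynomial time.

Our second objective is to locate where the difficulty begins. Each of the three consequences of (2) fails in $\{\tau\le\tau_0\}$, for every $\tau_0>1$ and suitable cylinders (Theorem 2). For a finite element version of (1) with $y_\partial=0$ and a body force, $\tau=1$ is the exact boundary between polynomial time and PPAD-completeness (Theorem 4).

Earlier results on computation by fluids, such as [6, 9], concern particle paths in a known flow, and not the cost of finding the flow. Small obstacles are known to produce a Brinkman friction term [1, 7], with a nonnegative coefficient; see [15] for rotating particles in 3D Stokes flow and [4] for zero-order terms created by oscillating drifts. Our starting point is that the vortex $x^\perp/|x|^2$ outside a disc is not controlled by the Dirichlet integral, as Guillod observed [13]; related near-resonances are studied in [14, 19]. We turn this defect into a friction of either sign. The classical example of non-uniqueness between rotating cylinders [23] is three-dimensional, and descent methods for the residual have been studied numerically in [11]. The polynomial-time half of Theorem 4 follows directly from (2) and the algorithm of [2]. To our knowledge, the other results are new.

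Section 2 shows that rotating cylinders can imitate any symmetric friction matrix. Section 3 constructs a friction matrix for which *every* approximate solution of (1) encodes an approximate solution of a prescribed quadratic system (Theorem 1). Section 4 draws the consequences.

## 2 Analysis of the flow around many small rotating cylinders

### 2.1 Technical preliminary results

The numbers $\alpha\ge0$ and $\nu>0$ are fixed, and are rational in computational statements. Replacing $(y,\alpha)$ by $(y/\nu,\alpha/\nu)$ preserves $\tau$, so we take $\nu=1$. Let $Q=(0,1)^2$, let $J$ be the rotation by $\pi/2$, and put $\nabla^\perp=J\nabla$ and $\omega_v=\partial_1v_2-\partial_2v_1$.

**Definition 1** A *configuration* is a finite family of disjoint closed discs in $Q$, with centres $x_j$ and common radius $\ell$, together with real numbers $\Gamma_j$. The associated problem is (1) in $Q$ minus the discs, with $f=g=0$, $y=0$ on $\partial Q$, and $y=\Gamma_j\ell^{-2}J(x-x_j)$ on the $j$-th circle.

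So $|\Gamma_j|$ is the Reynolds number of the $j$-th cylinder. The flux through each boundary component vanishes. Leray's a priori bound therefore applies: solutions exist, and their total Leray–Schauder degree is one [18], [12, Chapter IX].

Let $\mathcal X$ be the space of divergence-free fields in $H^1(\mathbb R^2)^2$ that vanish outside $(-1,2)^2$. Extension by zero gives $V\subset\mathcal X$. We use $\int\nabla v:\nabla w=\int\omega_v\omega_w$ and

$$(u\cdot\nabla)v+(v\cdot\nabla)u=\nabla(u\cdot v)+\omega_uJv+\omega_vJu .\tag{3}$$

The letter $C$ denotes an absolute constant. The letter $K$ denotes a quantity bounded by a fixed polynomial in parameters specified in each subsection. Both may change from line to line.

Throughout this section, $\kappa$ is a function with compact support in $Q$ and $\|\kappa\|_{W^{1,\infty}}\le1$. For a symmetric matrix field $Z$, we set

$$\mathfrak q_Z(v,w)=\int\nabla v:\nabla w+w\cdot\Big(Z-\frac\kappa2J\Big)v,\qquad \mathcal L(w)=\int\kappa\,\omega_w,$$

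so that $|\mathcal L(w)|\le\|w\|_2$.

**Definition 2** Let $\mathfrak a$ be a bilinear form and $\Phi=(\phi_i)$ a finite family in $\mathcal X$. A field $v$ is an *$e$-relaxed solution* for $(\mathfrak a,\Phi)$ if, with $Y=1+\|v\|_2$,

$$\mathfrak a(v,v)\le\mathcal L(v)+eY^2,\qquad|\mathfrak a(v,\phi_i)+b(v,v,\phi_i)-\mathcal L(\phi_i)|\le eY^2\quad\text{for all }i.$$

**Definition 3** Let $\bar v=v*\varrho$, where $\varrho$ is a standard mollifier of radius $\varepsilon^2$. We say that $(\mathfrak a,\hat\Phi)$ *approximates* $(\mathfrak a',\Phi)$ *at order $\varepsilon$* on a subspace of $\mathcal X$ if $\|\nabla\phi_i\|_2\le K$, $\|\hat\phi_i-\phi_i\|_4\le K\varepsilon$, and all $v$ in this subspace satisfy $\bar v\in\mathcal X$ and

$$\|\nabla v\|_2^2\le C\mathfrak a(v,v)+K\|v\|_2^2,\tag{4}$$

$$\mathfrak a'(\bar v,\bar v)\le\mathfrak a(v,v)+K\varepsilon\|\nabla v\|_2^2,\tag{5}$$

$$|\mathfrak a(v,\hat\phi_i)-\mathfrak a'(\bar v,\phi_i)|\le K\varepsilon\|\nabla v\|_2 .\tag{6}$$

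**Lemma 1** *In this situation, let $v$ be an $e$-relaxed solution for $(\mathfrak a,\hat\Phi)$, with $e\le1$ and $\varepsilon\le1/K$. Then $\bar v$ is a $(4e+K\varepsilon)$-relaxed solution for $(\mathfrak a',\Phi)$, and $\|v-\bar v\|_4\le K\varepsilon(1+\|\bar v\|_2)$.*

*Proof* By (4), $\|\nabla v\|_2\le KY$. Ladyzhenskaya's inequality gives $\|v-\bar v\|_4\le C\varepsilon\|\nabla v\|_2\le K\varepsilon Y$, and hence $Y\le2(1+\|\bar v\|_2)$. Moreover,

$$|b(v,v,\hat\phi_i)-b(\bar v,\bar v,\phi_i)|\le\|v\|_4\|\nabla v\|_2\|\hat\phi_i-\phi_i\|_4+\|v-\bar v\|_4(\|v\|_4+\|\bar v\|_4)\|\nabla\phi_i\|_2\le K\varepsilon Y^2 .$$

The terms involving $\mathcal L$ change by at most $K\varepsilon Y$. We conclude with (5) and (6). □

The next lemma describes a single cylinder. For $2\le|\gamma|\le4$, $c\in\mathbb R^2$ and curves $m,d:[0,1]\to\mathbb R^2$, let

$$\mathfrak b_\gamma(m,d)=\int_0^1\dot m\cdot(\dot d-\gamma Jd)\,ds,\qquad d_c(s)=(e^{\gamma sJ}-I)(e^{\gamma J}-I)^{-1}c,$$

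$$G_\gamma=\gamma J(e^{\gamma J}-I)^{-1}=\frac\gamma2\cot\frac\gamma2\;I-\frac\gamma2J .$$

The matrix $G_\gamma$ will be the resistance of the cylinder. Its symmetric part changes sign at $|\gamma|=\pi$.

**Lemma 2** *We have $\dot d_c-\gamma Jd_c=G_\gamma c$. If $m\in H^1(0,1)^2$, $m(0)=0$ and $m(1)=c$, then*

$$\mathfrak b_\gamma(m,m)\ge c\cdot G_\gamma c+\tfrac13\int_0^1|\dot m-\dot d_c|^2 .$$

*Proof* The identity is immediate. It gives $\mathfrak b_\gamma(m,d_c)=c\cdot G_\gamma c$ and $\ddot d_c=\gamma J\dot d_c$. The curve $u=m-d_c$ vanishes at both ends, so $\mathfrak b_\gamma(d_c,u)=0$. Expanding $u$ in Fourier series gives $|\int\dot u\cdot Ju|\le\frac1{2\pi}\int|\dot u|^2$. Hence $\mathfrak b_\gamma(u,u)\ge(1-\frac2\pi)\int|\dot u|^2$. □

### 2.2 A scalar friction of arbitrary sign

Let $z\in W^{1,\infty}(\mathbb R^2)$, and let $\phi_i=\nabla^\perp\psi_i$ with $\psi_i\in W^{3,\infty}$ compactly supported in $Q$. Let $\Lambda$ be a power of two larger than $1+\alpha+\|z\|_{W^{1,\infty}}+\max_i\|\psi_i\|_{W^{3,\infty}}$. Here $K$ is polynomial in $\Lambda$.

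**Proposition 1** *Let $h\le1/K$ be a power of $1/4$ and let $\varepsilon=h^{1/8}$. There exist a configuration of $2h^{-2}$ cylinders, an admissible field $y_0$ with $\|y_0\|_{3/2}\le Kh^{1/2}$, and fields $\hat\phi_i\in V$ such that, with $\mathfrak a(v,w)=\langle D\mathcal F(y_0)v,w\rangle$:*

1. *$(\mathfrak a,\hat\Phi)$ approximates $(\mathfrak q_{zI},\Phi)$ at order $\varepsilon$ on $V$;*
2. *for every $\varepsilon$-solution $y$, the field $y-y_0$ is a $K\varepsilon$-relaxed solution for $(\mathfrak a,\hat\Phi)$.*

*Proof* **Step 1: the configuration.** Cut $Q$ into square cells of side $h$. Put two centres in each cell, at $\pm(h/4,0)$ from its middle. Set

$$R=h^{3/2},\qquad T=\frac{\log2}{\Lambda h^2},\qquad\ell=Re^{-T},\qquad\beta=\frac{4\pi}{h^2T}\in[18\Lambda,19\Lambda],\qquad\Gamma_j=\frac{2\gamma_j}T .$$

In a given cell we take $\gamma_\pm=\pm\gamma+\kappa/(2\beta)$, where $\gamma\in[\frac52,\frac72]$ is determined by

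$$\beta(G_{\gamma_+}+G_{\gamma_-})=(z-\alpha)I-\frac\kappa2J,\tag{7}$$

with $z$ and $\kappa$ evaluated at the middle of the cell. The antisymmetric parts agree for every $\gamma$. The symmetric part of $G_{\gamma_+}+G_{\gamma_-}$ decreases strictly, from above $\frac12I$ to below $-\frac12I$, so $\gamma$ exists and is unique. We only use that (7) holds in the whole cell up to an error $Kh$. The $\Gamma_j$ may therefore be rounded to rationals.

Let $B_j$ be the annulus $\ell<r<R$, in polar coordinates $(r,\theta)$ centred at $x_j$, and let $B=\bigcup B_j$. Then $|B|\le Ch$. On $B_j$ we put $t=\log(r/\ell)\in(0,T)$ and $s=t/T$, so that $dx=r^2dt\,d\theta$. Let $U=\Gamma_je_\theta/r$ on $B_j$ and $U=0$ elsewhere. Poincaré's inequality in $t$ gives

$$\big\||U|\,w\big\|_2\le C\|\nabla w\|_2,\qquad w\in V.\tag{8}$$

**Step 2: the field $y_0$.** Let $\kappa^h=2\pi h^{-2}(\Gamma_++\Gamma_-)$ on each cell, so that $|\kappa^h-\kappa|\le Kh$. Let $\Psi$ solve

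$$\Delta\Psi=2\pi\sum_j\Gamma_j\delta_{x_j}-\kappa^h\ \text{ in }Q,\qquad\Psi=0\ \text{ on }\partial Q .$$

Extend $\Psi$ to a torus by odd reflections. On each cell the source has mass zero and total variation at most $Kh^2$. A cell at distance $d\ge h$ thus contributes at most $Kh^3/d^2$ to $\nabla\Psi$. Summing over the cells, we find that $\Psi_j=\Psi-\Gamma_j\log|x-x_j|$ satisfies $|\nabla\Psi_j|\le Kh|\log h|$ wherever $x_j$ is a nearest centre.

We modify $\Psi$ in two places. Near $\partial Q$, we multiply it by a cut-off vanishing near $\partial Q$ and equal to one beyond distance $h/8$. In this strip $|\nabla\Psi|\le Kh|\log h|$ and $|\Psi|\le Kh^2|\log h|$, so the new Laplacian is $O(K|\log h|)$. On $B_j$, we replace $\Psi$ by

$$\Gamma_j\log r+\Psi_j(x_j)+\zeta_*(s)\big(\Psi_j-\Psi_j(x_j)\big),$$

where $\zeta_*$ is smooth, zero near $0$ and one near $1$. The new Laplacian is $-\zeta_*\kappa^h+O(Kh|\log h|/(Tr))$.

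Let $y_0$ be $\nabla^\perp$ of the modified function. It is admissible and, since $1/(TR)\le Kh^{1/2}$,

$$\|y_0-U\|_\infty+\|y_0\|_{3/2}\le Kh^{1/2},\qquad\|\omega_{y_0}+\kappa\|_2\le Kh^{1/4}.\tag{9}$$

**Step 3: proof of (4) and (5).** For $v\in V$, let $m_v(s)$ be its mean on the circle of radius $r$ around $x_j$; then $m_v(0)=0$. Since $\nabla\cdot v=0$, we have $\partial_tv-J\partial_\theta v=r\omega_ve_\theta$. Averaging in $\theta$ gives

$$r\omega_v=\frac2T\,\dot m_v\cdot e_\theta+\varpi_v,\tag{10}$$

where $\varpi_v$ is orthogonal to $\cos\theta$ and $\sin\theta$ on each circle. By (3) and (9),

$$\mathfrak a(v,w)=\int w\cdot(\alpha-\kappa J)v+\int_{Q\setminus B}\omega_v\omega_w+\sum_j\int_{B_j}\omega_v\Big(\omega_w-\frac{\Gamma_j}r\,w\cdot e_r\Big)+O(K\varepsilon)\|\nabla v\|_2\|\nabla w\|_2 .\tag{11}$$

Take $w=v$. By Wirtinger's inequality, replacing $v\cdot e_r$ by $m_v\cdot e_r=Jm_v\cdot e_\theta$ changes the sum by at most $CT^{-1}\|\nabla v\|_2^2$. By (10), its $j$-th term then becomes

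$$\beta h^2\,\mathfrak b_{\gamma_j}(m_v,m_v)+\iint\varpi_v^2\,dt\,d\theta,\qquad\text{whereas}\qquad\int_{B_j}\omega_v^2=\beta h^2\int_0^1|\dot m_v|^2+\iint\varpi_v^2\,dt\,d\theta .$$

Let $c_j=m_v(1)$. By Lemma 2, the $j$-th term is bounded below both by $\beta h^2c_j\cdot G_{\gamma_j}c_j$ and by $\frac16\int_{B_j}\omega_v^2-C\beta h^2|c_j|^2$.

Let $c^\pm$ be the piecewise constant functions given by the two vectors $c_j$ of each cell. The means of $v$ on the circles of radii $R$ and $h/4$ differ by at most $C|\log h|^{1/2}\|\nabla v\|_{L^2(\mathrm{cell})}$. The trace and Poincaré inequalities in each cell then give

$$\|c^\pm-v\|_{L^2(Q)}\le Ch|\log h|^{1/2}\|\nabla v\|_2 .\tag{12}$$

The second lower bound now yields (4). The first one, with (7) and (12), yields

$$\mathfrak a(v,v)\ge\int_{Q\setminus B}\omega_v^2+\int z|v|^2-K\varepsilon\|\nabla v\|_2^2 .$$

This implies (5), because $\|v-\bar v\|_2\le h^{1/4}\|\nabla v\|_2$ and

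$$\|\nabla\bar v\|_2=\|\omega_v*\varrho\|_2\le\|\omega_v\|_{L^2(Q\setminus B)}+\|\omega_v\|_{L^1(B)}\|\varrho\|_2\le\|\omega_v\|_{L^2(Q\setminus B)}+Ch^{1/4}\|\nabla v\|_2 .$$

**Step 4: the test fields.** Let $\phi=\nabla^\perp\psi$ be one of the $\phi_i$. Let $\zeta(t)$ be a $C^3$ spline with derivatives bounded by $C$, equal to $1$ on $[4,T-2]$ and to $0$ outside $[3,T-1]$. We put $\hat\phi=\nabla^\perp\hat\psi$, where $\hat\psi=\psi$ on $\Omega\setminus B$ and, on $B_j$, with $c=\phi(x_j)$,

$$\hat\psi=\psi(x_j)+\zeta\,r\,d_c(s)\cdot e_\theta+(1-\zeta)\mathbf 1_{t>T/2}\,\big(\psi-\psi(x_j)\big).$$

Then $\hat\phi\in V$. We use three facts:

- $\psi-\psi(x_j)=r\,c\cdot e_\theta+O(Kr^2)$, with the corresponding bounds on two derivatives;
- $d_c=O(K/T)$ for $t\le4$, and $d_c-c=O(K/T)$ for $t\ge T-2$;
- $r\Delta(r\,d_c\cdot e_\theta)=(2T^{-1}\dot d_c+T^{-2}\ddot d_c)\cdot e_\theta$.

They give $\hat\phi=d_c+O(KR)$ on $B_j$ and, with Lemma 2,

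$$r\omega_{\hat\phi}-\Gamma_j\,\hat\phi\cdot e_r=\frac2T\,G_{\gamma_j}c\cdot e_\theta+\mathrm{err}_j,\qquad\iint\mathrm{err}_j^2\,dt\,d\theta\le Kh^3 .$$

In particular $\|\nabla\hat\phi\|_2\le K$ and $\|\hat\phi-\phi\|_4\le Kh^{1/4}$. By (10), the sum in (11) with $w=\hat\phi$ equals

$$\beta h^2\sum_jc_j\cdot G_{\gamma_j}\phi(x_j)+O(K\varepsilon)\|\nabla v\|_2 .$$

By (7) and (12), this is $\int\phi\cdot(z-\alpha+\frac\kappa2J)v+O(K\varepsilon)\|\nabla v\|_2$. Hence $\mathfrak a(v,\hat\phi)=\mathfrak q_{zI}(v,\phi)+O(K\varepsilon)\|\nabla v\|_2$. Since $|\mathfrak q_{zI}(v-\bar v,\phi)|\le K\|v-\bar v\|_2$, we obtain (6).

**Step 5: the residual.** By (3), (8) and (9),

$$\langle\mathcal F(y_0),w\rangle=\int\alpha y_0\cdot w+\omega_{y_0}(\omega_w+Jy_0\cdot w)=-\mathcal L(w)+O(K\varepsilon)\|\nabla w\|_2 .$$

If $y_0+v$ is an $\varepsilon$-solution, it follows that

$$|\mathfrak a(v,w)+b(v,v,w)-\mathcal L(w)|\le K\varepsilon\|\nabla w\|_2,\qquad w\in V.\tag{13}$$

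Taking $w=v$ and using (4) gives $\|\nabla v\|_2\le K(1+\|v\|_2)$. The second assertion follows from (13) with $w=v$ and $w=\hat\phi_i$. □

### 2.3 From a scalar friction to a matrix friction

A large oscillating potential has a negative effective value [3]. For incompressible fields this effect is anisotropic. Let $Z\in W^{3,\infty}(\mathbb R^2)$ be symmetric, and let $\phi_i=\nabla^\perp\psi_i$ with $\psi_i\in W^{4,\infty}$ compactly supported in $Q$. Let $\Lambda_0\ge1$ bound these norms. Here $K$ is polynomial in $\Lambda_0$.

**Proposition 2** *For $k\ge K$, there are a scalar function $z$ and fields $\tilde\phi_i=\nabla^\perp\tilde\psi_i$, with $\tilde\psi_i$ compactly supported in $Q$ and $\|z\|_{W^{1,\infty}}+\|\tilde\psi_i\|_{W^{3,\infty}}\le Kk^2$, such that $(\mathfrak q_{zI},\tilde\Phi)$ approximates $(\mathfrak q_Z,\Phi)$ at order $k^{-1/4}$ on the fields of $\mathcal X$ supported in $[-\frac12,\frac32]^2$.*

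*Proof* Let $n_1=e_1$, $n_2=e_2$, $n_3=e_1+e_2$ and $n_4=e_1-e_2$. Define $\mu_l>0$ by

$$\mu_1^2=4\Lambda_0-2Z_{22},\quad\mu_2^2=4\Lambda_0-2Z_{11},\quad\mu_3^2=2\Lambda_0+Z_{12},\quad\mu_4^2=2\Lambda_0-Z_{12}.$$

Then $\frac12\sum\mu_l^2\,Jn_l\otimes Jn_l=4\Lambda_0I-Z$. We set

$$H=\sum_l\mu_l\sin(kn_l\cdot x)\,n_l,\qquad z=4\Lambda_0+\nabla\cdot H .$$

We can write $H=\nabla\Theta+O(K/k)$ with $\Theta=O(K/k)$. Also $\nabla\cdot((v\cdot\nabla)w)=\operatorname{tr}(\nabla v\nabla w)$ on $\mathcal X$. Integrating by parts and using (3), we get

$$\int(\nabla\cdot H)\,v\cdot w=\int\omega_v\,H\cdot Jw+\omega_w\,H\cdot Jv+O(K/k)\|\nabla v\|_2\|\nabla w\|_2 .$$

The matrix $JH\otimes JH$ equals $4\Lambda_0I-Z$ plus terms oscillating at frequencies at least $k$. These terms gain a factor $1/k$ by integration by parts. Therefore

$$\mathfrak q_{zI}(v,w)=\int(\omega_v+H\cdot Jv)(\omega_w+H\cdot Jw)+w\cdot\Big(Z-\frac\kappa2J\Big)v+O(K/k)\|\nabla v\|_2\|\nabla w\|_2 .\tag{14}$$

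This gives (4). In the same way $\|H\cdot Jv\|_{H^{-1}}\le Kk^{-1}\|\nabla v\|_2$, so that

$$\|\nabla\bar v\|_2\le\|\omega_v+H\cdot Jv\|_2+Kk^{-1/2}\|\nabla v\|_2,$$

and (5) follows. Finally, let

$$\tilde\psi_i=\psi_i+\sum_l\frac{\mu_l\,n_l\cdot J\phi_i}{k^2|n_l|^2}\sin(kn_l\cdot x).$$

Then $\tilde\phi_i=\phi_i+O(K/k)$ and $\omega_{\tilde\phi_i}+H\cdot J\tilde\phi_i=\omega_{\phi_i}+O(K/k)$. Inserting this in (14) and using the $H^{-1}$ bound gives (6). □

## 3 Application to the simulation of a quadratic system

For $\xi=(a,s)\in\mathbb R^n\times\mathbb R^n$, let $N(\xi)=(-as,\,a^2)$, the products being componentwise. Note that $\xi\cdot N(\xi)=0$. We shall simulate the system

$$A\xi+N(\xi)=\mathsf f,\tag{15}$$

where $A$ is symmetric and its lower right $n\times n$ block satisfies $A_{ss}\ge I$.

### 3.1 A network of loops

Here $K$ is polynomial in $n$. We write $\phi_\xi=\sum\xi_i\phi_i$.

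**Proposition 3** *There are fields $\phi_i=\nabla^\perp\psi_i$, $1\le i\le2n$, with $\psi_i$ compactly supported in $Q$ and $\|\psi_i\|_{W^{4,\infty}}\le K$, with the following properties.*

1. *$b(\phi_\xi,\phi_\xi,\phi_i)=N_i(\xi)$ for all $\xi$ and $i$.*
2. *There are functions $\kappa^i$, compactly supported in $Q$, with $\|\kappa^i\|_{W^{1,\infty}}\le K$ and $\int\kappa^i\omega_{\phi_j}=\delta_{ij}$. For each symmetric $A$, there is a symmetric field $Z_1$ with $\|Z_1\|_{W^{3,\infty}}\le K|A|$ and $\int\phi_i\cdot Z_1\phi_j=A_{ij}$.*
3. *For $0<\delta<1/4$, there is a symmetric field $Z_0$, with $|Z_0|\le K\delta^{-16}$ and $\|Z_0\|_{W^{3,\infty}}$ polynomial in $n/\delta$, such that $\mathfrak q^0(v,w)=\int\nabla v:\nabla w+w\cdot Z_0v$ is nonnegative on $\mathcal X$ and satisfies there*

$$|\mathfrak q^0(v,\phi_i)|\le K\delta^{32}\|v\|_2,\qquad\min_\xi\|v-\phi_\xi\|_2^2\le K\delta^{-26}\mathfrak q^0(v,v)+K\delta^{12}\|v\|_2^2 .\tag{16}$$

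*Proof* We dilate $Q$ to $(0,4n+2)^2$, which only affects $K$.

**Step 1: the loops.** Fix a $C^6$ spline $S$ with rational coefficients such that $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, $S'(t)\asymp\min(t,1-t)^6$ on $(0,1)$, and $S'=1$ on $I_0=(\frac25,\frac35)$. Let

$$S_i(t)=S(t-i)-S(t-i-2n),\qquad\phi_i^0=\nabla^\perp\big(S_i(x_1)S_i(x_2)\big).$$

The field $\phi_i^0$ circulates along a square loop of width one. At each point at most two of these fields are nonzero. Two loops $i<j$ meet only in the unit square $D_{ij}=(i+2n,i+2n+1)\times(j,j+1)$ and in its mirror image across the diagonal. There, they are perpendicular shear flows. No other loop enters the four corner squares of loop $i$, one of which is $D_{ii}$.

**Step 2: a diagonal friction.** Fix a component $l\in\{1,2\}$ and let $\chi=\sum_i|\phi^0_{i,l}|$. This is a sum of $4n$ bumps $\chi_P$ carried by disjoint rectangles $P$. On $P$ we have $\chi\asymp d_1^7d_2^6$, where $d_2$ is the distance to the long sides and $d_1$ is the distance to the short sides, truncated at $1$. Hence $|\Delta\chi|\le C\chi^{2/3}$. Set

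$$\rho=\chi+\delta^{48},\qquad z_l=\frac{\Delta\chi+\delta^{32}}\rho .$$

Then $|z_l|\le C\delta^{-16}$ and $|-\Delta\chi_P+z_l\chi_P|\le C\delta^{32}$. For compactly supported $u$, Jacobi's identity reads

$$\int|\nabla u|^2+z_lu^2=\int\rho^2|\nabla(u/\rho)|^2+\delta^{32}\int u^2/\rho .\tag{17}$$

Let $P^\delta$ be the set of points of $P$ at distance more than $\delta$ from $\partial P$. Let $\mathcal Q_l(u)$ be the right-hand side of (17), with the last integral restricted to the complement of $\bigcup P^\delta$. We have $\rho\le C\delta^6$ on this complement, and $\delta^{13}/C\le\rho\le C$ on $P^\delta$. Poincaré's inequality for $u/\rho$ on each $P^\delta$ therefore provides numbers $c_P$ with

$$\Big\|u-\sum c_P\,\rho\,\mathbf 1_{P^\delta}\Big\|_2^2\le K\delta^{-26}\mathcal Q_l(u).$$

In particular $|c_P|^2\le K(\|u\|_2^2+\delta^{-26}\mathcal Q_l(u))$. Since $|\rho\mathbf 1_{P^\delta}-\chi_P|\le C\delta^6$, we obtain

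$$\Big\|u-\sum c_P\chi_P\Big\|_2^2\le K\delta^{-26}\mathcal Q_l(u)+K\delta^{12}\|u\|_2^2 .$$

Apply this to both components of a divergence-free field $v^0$. Then $v^0$ is close to a field $w$ obtained by multiplying each of the four sides of each $\phi_i^0$ by its own coefficient. In a corner square where sides with coefficients $c,c'$ meet, $\nabla\cdot w=\pm(c-c')S_i'(x_1)S_i'(x_2)$, which has a constant sign. Testing $\nabla\cdot(w-v^0)$ against a fixed bump gives $|c-c'|\le C\|w-v^0\|_2$. Thus, with $\mathcal Q(v^0)=\mathcal Q_1(v_1^0)+\mathcal Q_2(v_2^0)$,

$$\min_\xi\|v^0-\phi^0_\xi\|_2^2\le K\delta^{-26}\mathcal Q(v^0)+K\delta^{12}\|v^0\|_2^2 .\tag{18}$$

**Step 3: nonlinear interactions.** For $i\le n$ and $j=n+i$, consider the square $D=(j+I_0)\times(i+2n+I_0)$. On $D$ we have $\phi^0_i=e_1$ and $\phi^0_j=e_2$. Let $\vartheta\ne0$ be a fixed $C^8$ spline, compactly supported in $D$ and even in each variable about the centre of $D$. Let $X=\nabla^\perp\vartheta$. For a small absolute rational constant $\epsilon_0>0$, we set

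$$\phi_i=\phi_i^0+\epsilon_0X,\qquad\phi_j=\phi_j^0+\epsilon_0\,\partial_1X .$$

These two vectors form a basis at each point of $D$. So we can define functions $p_i,p_j$, and then a matrix $\tilde Z$, by

$$p_i\phi_j-p_j\phi_i=(\phi_j\cdot\partial_k\phi_i-\phi_i\cdot\partial_k\phi_j)_{k=1,2},\qquad\tilde Z\phi_i=\Delta\phi_i-\nabla p_i,\quad\tilde Z\phi_j=\Delta\phi_j-\nabla p_j .$$

They are compactly supported in $D$, and $|\tilde Z|\le C\epsilon_0$. The divergence of the first relation is $\phi_j\cdot\tilde Z\phi_i=\phi_i\cdot\tilde Z\phi_j$, so $\tilde Z$ is symmetric. Let $Z_0=\operatorname{diag}(z_1,z_2)+\sum_D\tilde Z$. For every index $i$, the field $-\Delta\phi_i+Z_0\phi_i$ is a gradient plus $O(\delta^{32})$. This is the first estimate in (16).

Given $v\in\mathcal X$, let $(c_1,c_2)$ be its mean on $D$. Let $v^0=v-\epsilon_0(c_1X+c_2\partial_1X)$ on each $D$, and $v^0=v$ elsewhere. On $D$ we have $v=c_1\phi_i+c_2\phi_j+u$, where $u=v^0-(c_1,c_2)$ is divergence-free with mean zero. For the symmetric form $\int_D\nabla v:\nabla w+w\cdot\tilde Zv$, the fields $\phi_i$ and $\phi_j$ are orthogonal to all divergence-free fields. Hence, for small $\epsilon_0$,

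$$\int_D|\nabla v|^2+v\cdot\tilde Zv=\int_D|\nabla u|^2+u\cdot\tilde Zu\ge\frac12\int_D|\nabla v^0|^2 .$$

For both components, $\rho$ is constant on $D$ and $D\subset\bigcup P^\delta$. So (17) gives $\mathfrak q^0(v,v)\ge\frac12\mathcal Q(v^0)\ge0$. The linear map $v^0\mapsto v$ and its inverse are bounded in $L^2$, and this map sends $\phi^0_\xi$ to $\phi_\xi$. The second estimate in (16) thus follows from (18).

We now compute $b$. It vanishes on three distinct loops. By antisymmetry, it is then determined by the numbers $b(\phi_i,\phi_i,\phi_j)$ with $i\neq j$, whose integrands vanish outside the squares $D$. For $j=n+i$, the terms cubic in $\epsilon_0$ vanish by the reflection in $x_2$. The parity of $\vartheta$ then gives

$$b(\phi_i,\phi_i,\phi_j)=\epsilon_0^2\|\partial_1X\|_2^2>0,\qquad b(\phi_j,\phi_j,\phi_i)=\epsilon_0^2\int\partial_1\partial_2X\cdot X=0 .$$

After returning to $Q$, we multiply $\phi_{n+i}$ by the rational number that makes the first quantity equal to $1$. This proves assertion 1.

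**Step 4: linear couplings.** For $i\le j$, let $\vartheta_{ij}$ be a translate of a fixed $C^4$ spline, positive in $D_{ij}$ and zero elsewhere. By Step 1, assertion 2 holds with

$$\kappa^i=\frac{\vartheta_{ii}\,\omega_{\phi_i}}{\int\vartheta_{ii}\,\omega_{\phi_i}^2},\qquad Z_1=\sum_i\frac{A_{ii}\,\vartheta_{ii}\,I}{\int\vartheta_{ii}|\phi_i|^2}+\sum_{i<j}A_{ij}\,\vartheta_{ij}\,\frac{\phi_i\otimes\phi_j+\phi_j\otimes\phi_i}{\int\vartheta_{ij}|\phi_i|^2|\phi_j|^2}.\qquad\square$$

### 3.2 Description of all approximate solutions

**Theorem 1** *Let $A$ and $\mathsf f$ be as in (15), and let $M\ge n+|A|+|\mathsf f|$ be an integer. There exist a configuration with $|\Gamma_j|\le1/M$, a number $\varepsilon>0$, and piecewise polynomial fields $\lambda_i$ with $\varepsilon\|\lambda_i\|_\infty\le1/M$, such that every $\varepsilon$-solution $y$ satisfies*

$$\tau(y)\le1+\frac1M,\qquad|A\xi+N(\xi)-\mathsf f|\le\frac1M,\qquad\text{where }\ \xi_i=\int_\Omega\lambda_i\cdot y .$$

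*The $\varepsilon$-solutions form a bounded set in $H^1$. The discs, $\varepsilon$ and the $\lambda_i$ depend only on $n$ and $M$. The number of discs, $1/\varepsilon$ and $\log(1/\ell)$ are polynomial in $M$. The $\Gamma_j$ can be chosen to depend continuously on $\mathsf f$. Alternatively, for rational data, all these objects can be chosen rational and computed in time polynomial in $M$ and in the length of the data.*

*Proof* Here $K$ is polynomial in $M$. Let $\delta$ be a small enough inverse power of $2M$, and put

$$\eta=\delta^{30},\qquad e=\delta^2\eta^3,\qquad Z=Z_0+\eta Z_1,\qquad\kappa=\eta^2\sum\mathsf f_i\kappa^i,\qquad\lambda_i=-\eta^{-1}\nabla^\perp\kappa^i .$$

We apply Proposition 2 to $(Z,\Phi)$, and then Proposition 1 to $(z,\tilde\Phi)$. We choose first $k$ and then $1/h$ large enough; both can be taken polynomial in $M$.

Let $y=y_0+v$ be an $\varepsilon$-solution, and let $u$ be obtained from $v$ by the two successive mollifications. By Lemma 1, used twice, $u$ is an $e$-relaxed solution for $(\mathfrak q_Z,\Phi)$, and

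$$\|y_0\|_1+\|v-u\|_4\le e(1+\|u\|_2).\tag{19}$$

By (5), used twice, and since $\mathfrak q^0\ge0$, we also have

$$\mathfrak a(w,w)\ge-K\eta\|\nabla w\|_2^2,\qquad w\in V.\tag{20}$$

Let $W=\eta+\|u\|_2$ and $\xi'_i=\int\lambda_i\cdot u$. Then $e(1+\|u\|_2)^2\le\delta^2\eta W^2$ and $\mathcal L(u)=\eta^3\,\mathsf f\cdot\xi'$. The first inequality of Definition 2 gives

$$\mathfrak q^0(u,u)+\eta\int u\cdot Z_1u\le\eta^3\,\mathsf f\cdot\xi'+\delta^2\eta W^2 .\tag{21}$$

So $\mathfrak q^0(u,u)\le K\eta W^2$. By (16) and the duality between $\eta\lambda_i$ and $\phi_j$,

$$\|u-\eta\phi_{\xi'}\|_2\le K\delta^2W,\qquad\text{and hence}\qquad W\le K\eta(1+|\xi'|).$$

We insert this in (21) and in the second inequality of Definition 2. In the latter we use (16), the bound $|\kappa|\le K\eta^2$, and the fact that $b(u,u,\phi_i)=-b(u,\phi_i,u)$ is continuous for the $L^2$ norm of $u$. Dividing by $\eta^3$ and $\eta^2$ respectively, we get

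$$\xi'\cdot A\xi'-\mathsf f\cdot\xi'\le K\delta^2(1+|\xi'|)^2,\qquad|A\xi'+N(\xi')-\mathsf f|\le K\delta^2(1+|\xi'|)^2 .$$

No bound on $y$ has been used so far. Write $\xi'=(a,s)$. Since $A_{ss}\ge I$, the first inequality gives $|s|\le K(1+|a|)$. The last $n$ components of the second then give $|a|^2\le K(1+|a|)+K\delta^2|a|^2$. Therefore $|\xi'|\le K$, and $|A\xi'+N(\xi')-\mathsf f|\le K\delta^2$. By (19), $|\xi-\xi'|\le K\delta^2$. This proves the estimate on $\xi$.

Next, $\|u\|_2\le K\eta$ and $\|\nabla u\|_2^2\le\mathfrak q^0(u,u)+K\delta^{-16}\|u\|_2^2\le K\delta^{44}$. With (19), this gives $\|v\|_4\le K\delta$, and $v$ is bounded in $V$ by (4) and (13). By (20), for all $w\in V$,

$$\|w\|_V^2+b(w,y,w)=\mathfrak a(w,w)-b(w,w,v)\ge-K\delta\|\nabla w\|_2^2 .$$

Hence $\tau(y)\le1+K\delta\le1+1/M$.

Finally, $z$ is given by explicit formulas involving splines, square roots and trigonometric functions. Equation (7) is solved by bisection, and its exact solution depends continuously on $\mathsf f$. The remaining assertions follow. □

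## 4 Application to the least-squares method and to the implicit Euler scheme

### 4.1 Multiple solutions and local minima

**Theorem 2** *Let $\tau_0>1$.*

1. *For each $n$, some configuration with polynomially many cylinders has at least $2^n$ solutions, and all its solutions satisfy $\tau\le\tau_0$.*
2. *Some configuration has a solution $y$ with $\tau(y)\le\tau_0$ at which $D\mathcal F(y)$ is not invertible.*
3. *For some configuration, $E$ has a local minimizer $y$ with $E(y)>0$ and $\tau(y)\le\tau_0$.*

*Proof* Apply Theorem 1 with $A=\operatorname{diag}(-I,I)$, $\mathsf f=(q,0)$, $q\in[-2,2]^n$, and a large $M\ge\max(100,1/(\tau_0-1))$. The domain does not depend on $q$. For every $\varepsilon$-solution, $\xi=(a,s)$ satisfies

$$|a_i^3-a_i-q_i|\le(1+|a_i|)/100 .$$

Fix $\sigma\in\{\pm1\}^n$ and let $q=\mu\sigma$ with $-\frac1{10}\le\mu\le2$. No solution lies on the boundary of $\mathcal O_\sigma=\{y:\sigma_ia_i>\frac12\text{ for all }i\}$. For $\mu=2$, all solutions lie in $\mathcal O_\sigma$. The degree in $\mathcal O_\sigma$ is therefore one for all these $\mu$. The choice $\mu=0$ proves assertion 1.

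Now let $n=1$, $-2\le q\le-\frac1{10}$ and $\mathcal H=\{y:a\ge0\}$. No $\varepsilon$-solution has $a=0$. The set $\mathcal H$ contains a solution for $q=-\frac1{10}$, and none for $q=-2$. By compactness, there is a least value $q_*>-2$ for which it contains a solution. This solution is singular, since otherwise the implicit function theorem would continue it below $q_*$. This proves assertion 2.

For $q$ slightly less than $q_*$, the infimum of $E$ over the admissible fields in $\mathcal H$ is less than $\varepsilon^2/2$. It is attained, because $\varepsilon$-solutions are bounded and $E$ is weakly lower semicontinuous. The minimizer is an $\varepsilon$-solution, so it is interior to $\mathcal H$. It is not a solution, by the definition of $q_*$. □

### 4.2 Hardness without body force

We reduce from the Pure-Circuit problem. An instance is a set of nodes, each of which is the output of exactly one gate. One must give each node a value in $\{0,1,\perp\}$ so that all gates are satisfied:

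- A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and must be $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

This problem is PPAD-complete [8, Theorem 2.1].

**Theorem 3** *The following problem is PPAD-hard. Given a configuration with rational data written in binary, and $1/\varepsilon$ written in unary, compute a piecewise constant field within $L^1$-distance $\varepsilon$ of some solution, or merely of some $\varepsilon$-solution. For each $\tau_0>1$, it remains PPAD-hard on instances where all $\varepsilon$-solutions satisfy $\tau\le\tau_0$ and all $|\Gamma_j|\le\tau_0-1$.*

*Proof* **Step 1: a cubic system.** To each node $l$ we attach two unknowns and the equations $(x_l')^3=t_l$ and $x_l^3=x_l'$. If $l$ is the output of a NOR gate with inputs $i,j$, we take $t_l=-x_i-x_j-1$. For the two outputs of a PURIFY gate with input $i$, we take $t_l=x_i+\frac12$ and $t_l=x_i-\frac12$. The resulting system has the form

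$$x^3=Px+q .\tag{22}$$

Suppose that each equation holds up to $10^{-18}$. From $|a^{1/3}-b^{1/3}|\le2|a-b|^{1/3}$, we get $|x_l-t_l^{1/9}|\le0.05$. So $\bar x=\max|x_l|$ satisfies $\bar x\le(2\bar x+1)^{1/9}+0.05$, and $\bar x\le1.2$.

Give node $l$ the value $1$ if $x_l\ge0.8$, the value $0$ if $x_l\le-0.8$, and $\perp$ otherwise. As $0.3^{1/9}>0.87$, its value is $1$ when $t_l\ge0.3$ and $0$ when $t_l\le-0.3$. For a NOR gate, $t_l\ge0.6$ if both inputs are $0$, and $t_l\le-0.6$ if one input is $1$. For a PURIFY gate, one of $|x_i\pm\frac12|$ is at least $\frac12$. If $|x_i|\ge0.8$, both numbers $x_i\pm\frac12$ have the sign of $x_i$ and modulus at least $0.3$. All gates are thus satisfied.

**Step 2: symmetrization.** The matrix $P$ is not symmetric. We add unknowns that play the role of the gyrators of circuit theory [22]. For $L\ge1$, consider

$$\begin{aligned}(I+P^TP)x+LP^Tu-Lw-x\sigma&=q,&\qquad\sigma+x^2&=0,\\ L^2u+LPx-uw&=0,&L^2(u+w)-Lx+u^2&=0 .\end{aligned}\tag{23}$$

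In the variables $a=(x,\,u+L^2/3)$ and $s=(\sigma,w)$, this system has the form (15). Indeed, after the shift, both coefficients coupling $u$ and $w$ equal $L^2/3$, and $A_{ss}=\operatorname{diag}(I,L^2I)$.

Suppose that (23) holds up to $1/M$. Let $K$ be polynomial in the number of nodes, and independent of $L$ and $M$. We multiply the left equations by $x$ and $u$, the right ones by $\sigma$ and $w$, and add. The cubic terms cancel, and we obtain

$$L|u|+L|w|+|\sigma|\le K(1+|x|).$$

The equation for $\sigma$ then gives $|x|\le K$. The second line of (23) gives $Lu=-Px+O(K/L)$ and $Lw=x+Px+O(K/L)$. Substituting in the first equation, we find

$$|x^3-Px-q|\le K(1/L+1/M).$$

We take $L$, and then $M$, polynomially large, and apply Theorem 1. A field within $L^1$-distance $\varepsilon$ of an $\varepsilon$-solution determines each $\xi_i$ up to $1/M$. It therefore gives a solution of (22) up to $10^{-18}$, and hence a solution of the Pure-Circuit instance. □

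### 4.3 The exact threshold for the finite element problem

We now take $y_\partial=0$, as in [17]. An instance consists of a triangulated polygonal domain, a right-hand side $f+\alpha g=f_0+\nabla\cdot f_1$ with $f_0,f_1$ piecewise polynomial, and a tolerance $\varepsilon>0$. All data are rational and written in binary. Let $V_{\mathcal T}\subset V$ be the space of continuous, piecewise quartic, divergence-free fields vanishing on the boundary. The task is to find $y\in V_{\mathcal T}$ with $\|\mathcal F(y)\|_{V_{\mathcal T}'}\le\varepsilon$. We denote by $\mathrm{Step}(\tau_0)$ this problem under the promise that some exact discrete solution satisfies $\tau\le\tau_0$.

**Theorem 4** *For fixed rational $\alpha\ge0$ and $\nu>0$, the problem $\mathrm{Step}(\tau_0)$ is solvable in polynomial time if $\tau_0\le1$, and is PPAD-complete if $\tau_0>1$.*

*Proof* **Upper bounds.** Compute a rational orthogonal basis $(w_k)$ of $V_{\mathcal T}$ with $1\le\|w_k\|_V\le2$. Let $F_k(x)=\langle\mathcal F(\sum x_lw_l),w_k\rangle$. This is a rational quadratic map. The discrete residual is at most $|F(x)|$, and $x\cdot F(x)\ge|x|^2-|F(0)||x|$.

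Let $\mathcal C$ be a centred cube of half-side at least $|F(0)|+2$, and assume $\varepsilon\le1$. It suffices to find $x\in\mathcal C$ with

$$F(x)\cdot(x'-x)\ge-\varepsilon\quad\text{for all }x'\in\mathcal C .\tag{24}$$

Indeed, $x'=0$ gives $|x|\le|F(0)|+1$, and then $x'=x-F(x)/|F(x)|$ gives $|F(x)|\le\varepsilon$.

Problem (24) reduces to finding an approximate fixed point of $x\mapsto\Pi_{\mathcal C}(x-F(x))$, where $\Pi_{\mathcal C}$ is the projection. This map is computable in polynomial time, and its Lipschitz constant has polynomial bit length. Such problems belong to PPAD [10].

If $\tau_0\le1$, then (2) provides $\bar x\in\mathcal C$ with $F(x)\cdot(x-\bar x)\ge0$ for all $x$. This is the Minty condition. Under it, [2, Theorem 1.5] solves (24) in time polynomial in the dimension and in the logarithms of $1/\varepsilon$, $\sup_{\mathcal C}|F|$ and the Lipschitz constant, after rescaling the cube.

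**Hardness.** Start from the instance built in Theorem 3, and replace each disc by its circumscribed square. Let $r$ be the distance to the centres. Take a shape-regular triangulation, graded towards the centres, with local size comparable to $h^3r$. It has $O(h^{-8}T)$ triangles. Let $\mathcal I$ be the Argyris interpolation operator, whose range consists of $C^1$ piecewise quintics.

Let $\Psi_1=-\Gamma_j\int_t^T\zeta$ on $B_j$ and $\Psi_1=0$ elsewhere. Let $y_1=\nabla^\perp\mathcal I\Psi_1\in V_{\mathcal T}$, with degrees of freedom rounded to polynomially many bits. By the standard interpolation estimate [16], $y_1$ vanishes outside $B$ and

$$|y_1-U|\le\frac C{Tr}\big(h^3+\mathbf 1_{t\le4}+\mathbf 1_{t\ge T-2}\big)\quad\text{on }B_j .$$

Using (8), Poincaré's inequality on $\{t\le4\}$, and (9), we get $\||y_1-y_0|\,v\|_2\le K\varepsilon\|\nabla v\|_2$, with $K$ and $\varepsilon$ as in Proposition 1. So the linearization at $y_1$ differs from $\mathfrak a$ by at most $K\varepsilon\|\nabla v\|_2\|\nabla w\|_2$.

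Similarly, $|\nabla^3\hat\psi_i|\le K/r^2$. The fields $\nabla^\perp\mathcal I\hat\psi_i\in V_{\mathcal T}$ are therefore within $Kh^3(h^{-2}T)^{1/2}\le Kh$ of $\hat\phi_i$ in $V$.

We choose $g=0$ and

$$f=\alpha y_1-\Delta y_1+(y_1\cdot\nabla)y_1-\nabla^\perp\kappa',$$

where $\kappa'$ is a rational piecewise constant function within $h$ of $\kappa$. If $y_1+v$ has discrete residual at most $\varepsilon$, then (13) holds for all $w\in V_{\mathcal T}$, with an additional error $K\varepsilon\|\nabla v\|_2\|\nabla w\|_2$. We take $w=v$, use (4), and then take $w=\nabla^\perp\mathcal I\hat\psi_i$. This shows that $v$ is a $K\varepsilon$-relaxed solution for $(\mathfrak a,\hat\Phi)$.

The proof of Theorem 1 now applies, with $\xi_i=\int\lambda_i\cdot v$. It gives $\tau(y_1+v)\le\tau_0$, and $\xi$ solves the Pure-Circuit instance as in Theorem 3. Exact discrete solutions exist by Brouwer's theorem, so the promise holds. □

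### 4.4 Additional comments

1) In the hard instances, the number of cylinders and $1/\varepsilon$ are polynomial. An output of polynomial size exists in Theorem 3, since $\|y_0\|_1\le\varepsilon/2$ and $\|\nabla(y-y_0)\|_2$ is polynomial. On the other hand, the radii are exponentially small, and the angular velocities, like the force in Theorem 4, are exponentially large. Our results do not exclude an algorithm whose cost is polynomial in $1/\ell$.

2) The convergence theorems of [17] fix the data and then take $\delta t$ small. Here $\delta t$ is fixed first. Theorem 4 shows that, unless PPAD is solvable in polynomial time, no time step chosen independently of the data makes the implicit step tractable.

## 5 Conclusions and perspectives

We have shown that plane flows driven by small rotating cylinders can encode PPAD-complete problems while exceeding the energy stability limit by an arbitrarily small amount. Among conditions of the form $\tau<\tau_0$ that are valid in all domains, the one underlying the least-squares analysis of [17] is therefore optimal. This holds for uniqueness, for invertibility of the linearization, and for the absence of nonzero local minima. For the finite element problem it also holds for polynomial-time solvability, unless PPAD is tractable.

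We do not know whether the same threshold holds in a fixed simply connected domain, or with obstacles of inverse polynomial size. Our construction relies on $\log(1/\ell)$ being large. We have not treated the three-dimensional case.
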